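# A short proof of the optimality conditions for a bilevel matroid problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A follower selects an independent set of maximum weight in a matroid, and a leader evaluates this set with weights of his own. The follower's weights are positive, and the leader may raise them at a linear cost with positive coefficients. Fanghänel (2011) characterized the local optimistic and local pessimistic solutions of this problem by conditions that can be checked in polynomial time. We prove these characterizations, under the same assumptions, directly from the matroid axioms. The main step is a form of the optimistic criterion that does not refer to a particular base. It follows from a perturbation of one coordinate and a symmetric exchange.

**Keywords** Bilevel programming · Local optimality · Matroids · Symmetric exchange

## 1 Introduction

A bilevel program describes a hierarchy of two players. The leader fixes the parameters of an optimization problem, the follower solves it, and the leader's payoff depends on both decisions. We refer to Dempe (2002) for the general theory. Even for linear bilevel programs, it is NP-hard to decide whether a given point is locally optimal (Vicente et al. 1994).

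Fanghänel (2011) found a class in which this question is easy. The follower solves a matroid problem with positive weights, which the leader may raise at positive unit prices. The main result of that paper, its Theorem 7, characterizes the local optimistic solutions by the single exchanges of one base. Its Theorems 5 and 6 settle the pessimistic case.

The only proof of the main result known to us is the original one. It describes the follower's solution set as a direct sum of minors (Fujishige 2005). It then studies the polyhedral region of stability of each base and its least point, and applies a general optimality criterion quoted from Fanghänel (2006) and Fanghänel and Dempe (2009). Finally, it compares the least points of different bases. This last step uses a reduction to adjacent bases, a case distinction, and a quoted lemma on the change of exchange sets (Schrijver 2003, Lemma 40.4α).

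Our proof needs none of these tools. We show that a point is a local optimistic solution exactly when each element with a raised weight lies in all optimistic responses, but not in all optimal responses, of the follower. Since no base is singled out, there are no exchange sets to track from one base to the next. The characterizations use one fact about matroids, the symmetric exchange property of Brualdi (1969), and we include its short proof. The Greedy Algorithm enters only in the running time.

Elements that lie in all, some or no optimal bases have been studied under the name of persistency (Cechlárová and Lacko 2001). Symmetric exchange is a standard tool in the neighbouring area of inverse matroid optimization (see, e.g., Bérczi et al. 2025).

Section 2 states the problem, and Sect. 3 treats exchanges within the solution sets. The optimality criteria and the resulting test are in Sect. 4.

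## 2 Formulation of the problem

We use the model and the notation of Fanghänel (2011). We abbreviate $I\cup\{q\}$ by $I+q$ and $I\setminus\{e\}$ by $I-e$, and we put $w(I)=\sum_{e\in I}w_e$.

**Definition 1** A matroid consists of a finite set $E$, $|E|=n$, and a family $\mathcal I\subseteq 2^E$ of independent sets such that

- (I0) $\emptyset\in\mathcal I$,
- (I1) subsets of independent sets are independent,
- (I2) if $I,J\in\mathcal I$ and $|I|<|J|$, then $I+q\in\mathcal I$ for some $q\in J\setminus I$.

The maximal independent sets are the bases. By (I2), they have equal size, and every independent set can be extended to a base with elements of any given base.

The data are a matroid and vectors $w^L,w^F,c\in\mathbb R^E$. Throughout, we assume $w^F_e>0$ and $c_e>0$ for all $e\in E$. The leader chooses $x\in\mathbb R^E_+$, and the follower responds with a member of

$$\Psi(x)=\operatorname*{Argmax}_{I\in\mathcal I}\,(w^F+x)(I).$$

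All members of $\Psi(x)$ are bases, since the weights are positive. The leader receives $w^L(I)-c^\top x$. According to whether ties are broken for or against him, he maximizes

$$\phi_o(x)=\max_{I\in\Psi(x)}w^L(I)-c^\top x\qquad\text{or}\qquad\phi_p(x)=\min_{I\in\Psi(x)}w^L(I)-c^\top x .$$

The local maximizers of $\phi_o$ and $\phi_p$ on $\mathbb R^E_+$ are the *local optimistic* and *local pessimistic solutions*, respectively. The set of optimistic responses is

$$\Psi_o(x)=\operatorname*{Argmax}_{I\in\Psi(x)}\,w^L(I).$$

## 3 The solution sets

The three facts in this section are standard. First, an independent set outside $\Psi(x)$ is strictly worse for the follower than the members of $\Psi(x)$. These finitely many strict inequalities survive small changes of $x$, so

$$\Psi(y)\subseteq\Psi(x)\quad\text{for all } y\ge\mathbf 0 \text{ sufficiently close to } x. \tag{1}$$

**Lemma 1** (Brualdi 1969) *Let $I,J$ be bases and $e\in I\setminus J$. Then there is some $q\in J\setminus I$ such that $I-e+q$ and $J-q+e$ are bases.*

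*Proof* As $J+e$ is dependent, there is a minimal $X\subseteq J$ with $X+e$ dependent. Extend $X$ with elements of $I$ to a base $B$. Then $e\notin B$, so (I2), applied to $I-e$ and $B$, gives some $q\in B\setminus I\subseteq X$ for which $I-e+q$ is a base.

By minimality, $X-q+e$ is independent. Extend it with elements of $J$ to a base. This base lies in $J+e$, and it misses $q$ because $X+e$ is dependent. Hence it equals $J-q+e$. □

**Lemma 2** *Let $x\ge\mathbf 0$, let $\mathcal S$ be $\Psi(x)$ or $\Psi_o(x)$, and let $e\in I\in\mathcal S$. Then some base in $\mathcal S$ misses $e$ if and only if $I-e+q\in\mathcal S$ for some $q\notin I$.*

*Proof* The "if" part is clear. Let $J\in\mathcal S$ miss $e$, and let $I'=I-e+q$ and $J'=J-q+e$ be the bases from Lemma 1. For every $w\in\mathbb R^E$,

$$w(I')+w(J')=w(I)+w(J).$$

For $w=w^F+x$ both terms on the right are maximum, so $I',J'\in\Psi(x)$. If $\mathcal S=\Psi_o(x)$, the choice $w=w^L$ then gives $I',J'\in\Psi_o(x)$ in the same way. □

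## 4 Optimality criteria

### 4.1 Local pessimistic solutions

The pessimistic case needs no exchange argument.

**Theorem 1** (Fanghänel 2011, Theorems 5 and 6) *A point $x\ge\mathbf 0$ is a local pessimistic solution if and only if $x=\mathbf 0$ and $\phi_o(\mathbf 0)=\phi_p(\mathbf 0)$.*

*Proof* Suppose first that $\phi_o(x)>\phi_p(x)$. Take $I\in\Psi_o(x)$, and obtain $y$ from $x$ by adding $\epsilon>0$ to each coordinate in $I$. The base $I$ gains more weight than any other base, so $\Psi(y)=\{I\}$. For all small $\epsilon$ we get $\phi_p(y)=\phi_o(x)-\epsilon\,c(I)>\phi_p(x)$. Thus $x$ is not a local pessimistic solution.

Now suppose that $\phi_o(x)=\phi_p(x)$. Then $w^L$ is constant on $\Psi(x)$, and (1) gives $\phi_p(y)=\phi_p(x)-c^\top(y-x)$ for $y\ge\mathbf 0$ near $x$. Since $c$ is positive, $x$ is a local maximizer exactly when $x=\mathbf 0$. □

### 4.2 Local optimistic solutions

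We call an element $e$ *raised* if $x_e>0$.

**Theorem 2** *A point $x\ge\mathbf 0$ is a local optimistic solution if and only if*

- *(a) each raised element lies in every base of $\Psi_o(x)$, and*
- *(b) each raised element is missed by some base of $\Psi(x)$.*

*Proof* $\Rightarrow$: Suppose that a raised element $e$ violates (a) or (b). In the first case choose $J\in\Psi_o(x)$ with $e\notin J$, and in the second case choose any $J\in\Psi_o(x)$. Obtain $y$ from $x$ by lowering $x_e$ by a small $\epsilon>0$. In both cases no base of $\Psi(x)$ loses less weight than $J$, so $J\in\Psi(y)$ by (1). Hence $\phi_o(y)\ge\phi_o(x)+\epsilon c_e$, and $x$ is not a local optimistic solution.

$\Leftarrow$: Let $y\ge\mathbf 0$ be so close to $x$ that $\Psi(y)\subseteq\Psi(x)$ and

$$w^L(K)-c^\top y<\phi_o(x)\quad\text{for all } K\in\Psi(x)\setminus\Psi_o(x).$$

These strict inequalities hold at $y=x$, and therefore in a neighbourhood of $x$. Take $J\in\Psi_o(y)$. If $J\notin\Psi_o(x)$, they give $\phi_o(y)<\phi_o(x)$.

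So let $J\in\Psi_o(x)$, and let $e$ be raised. By (a), $e\in J$. By (b) and Lemma 2, there is some $q\notin J$ with $J-e+q\in\Psi(x)$, whence $w^F_q+x_q=w^F_e+x_e$. Here $x_q=0$, again by (a). At $y$, the base $J$ is at least as good for the follower as $J-e+q$. Therefore

$$w^F_e+y_e\;\ge\;w^F_q+y_q\;\ge\;w^F_q\;=\;w^F_e+x_e .$$

Thus $y_e\ge x_e$ for every raised $e$, and so $y\ge x$. It follows that

$$\phi_o(y)=w^L(J)-c^\top y\le w^L(J)-c^\top x=\phi_o(x).\qquad\square$$

Fanghänel's criterion expresses (a) and (b) in terms of one base $I$. Let

$$A(I)=\{(e,q): e\in I,\ q\in E\setminus I,\ I-e+q\in\mathcal I\},$$

and define $\bar x^I\in\mathbb R^E_+$ by

$$\bar x^I_e=\max\bigl(\{0\}\cup\{w^F_q-w^F_e:(e,q)\in A(I)\}\bigr).$$

In particular, $\bar x^I$ vanishes outside $I$. We state the criterion together with the necessity of $x=\bar x^I$, which the original paper obtains from its Theorem 4.

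**Theorem 3** (Fanghänel 2011, Theorem 7) *Let $x\ge\mathbf 0$ and $I\in\Psi_o(x)$. Then $x$ is a local optimistic solution if and only if*

1. *$x=\bar x^I$, and*
2. *$x_e=0$ for every $(e,q)\in A(I)$ with $w^F_e+x_e=w^F_q$ and $w^L_e=w^L_q$.*

*Proof* By (a), a local optimistic solution vanishes outside $I$, and so does $\bar x^I$. We may therefore assume that $x$ vanishes outside $I$. Then $I\in\Psi(x)$ gives

$$x_e\ge w^F_q-w^F_e\quad\text{for all }(e,q)\in A(I).$$

Call the pair $(e,q)$ *tight* if equality holds. Then $I-e+q$ lies in $\Psi(x)$ exactly when the pair is tight. It lies in $\Psi_o(x)$ exactly when, in addition, $w^L_e=w^L_q$.

By Lemma 2 for $\Psi(x)$, (b) says that every raised $e$ occurs in a tight pair. This is condition 1. By Lemma 2 for $\Psi_o(x)$, (a) says that no raised $e$ occurs in a tight pair with $w^L_e=w^L_q$. This is condition 2. The claim now follows from Theorem 2. □

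The running time of the original tests follows as well. Let $\gamma\ge1$ be the time for one independence test, and count arithmetic operations at unit cost.

**Corollary 1** (Fanghänel 2011) *One can decide in time $\mathcal O(\gamma n^2)$ whether a given $x\ge\mathbf 0$ is a local optimistic solution, and whether it is a local pessimistic solution.*

*Proof* The Greedy Algorithm scans $E$ in any order of nonincreasing weight and keeps each element that preserves independence. It returns a base of maximum weight (see Schrijver 2003, Chap. 40). For small $\epsilon>0$, the maximum bases for $w^F+x+\epsilon w^L$ are the members of $\Psi_o(x)$. Sorting by these weights amounts to sorting the pairs $(w^F_e+x_e,w^L_e)$ lexicographically, so $\epsilon$ need not be computed.

One run thus yields some $I\in\Psi_o(x)$ and the value $\phi_o(x)$. A run with $-w^L$ in place of $w^L$ yields a base that attains $\phi_p(x)$. At most $n^2$ further independence tests give $A(I)$. The conditions of Theorems 1 and 3 can then be checked in $\mathcal O(n^2)$ steps. □

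### 4.3 An example

**Example 1** Take the graphical matroid of a triangle, whose bases are the two-element subsets of $E=\{1,2,3\}$. Let $w^F=(1,2,3)$, $c=(1,1,1)$ and $w^L=(\lambda,0,0)$ with $\lambda\ge0$. We examine the points $x=(t,0,0)$.

1. For $t=0$ no element is raised, and $\Psi(x)=\{\{2,3\}\}$. The point is both a local optimistic and a local pessimistic solution.
2. For $0<t<1$ we still have $\Psi(x)=\{\{2,3\}\}$, so (a) fails. The leader pays for an element that the follower does not take.
3. For $t>1$ we have $\Psi(x)=\{\{1,3\}\}$, so (b) fails. A smaller payment would produce the same response.
4. For $t=1$ we have $\Psi(x)=\{\{1,3\},\{2,3\}\}$, so (b) holds. Condition (a) holds, and $x$ is a local optimistic solution, exactly when $\lambda>0$.

## 5 Conclusions

We have derived Fanghänel's local optimality criteria from the matroid axioms. As in the original paper, they hold for every matroid and all leader's weights, provided that the follower's weights and the unit costs are positive. In the optimistic case, a point that violates the criterion can be improved by lowering one coordinate. At a point that satisfies it, a symmetric exchange shows that no optimistic response stays optimal for the follower once any payment is reduced.
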